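# A Damped Inexact Newton Method That Almost Surely Stalls Only at Points of Corank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of Eisenstat and Walker for inexact Newton methods applies to limit points at which $F'$ is invertible. We extend it to singular limit points, for $C^3$ maps $F:\mathbf R^n\to\mathbf R^n$, $n\ge2$, and for one method in their class, whose damping factor depends on the norm of $(F')^{-1}$. For almost every bounded run, any limit point at which the rank of $F'$ differs from $n-1$ is a solution. Almost every bounded run also converges, with finite length, to any limit point that is not a solution or near which $F$ is analytic. With exact linear solves, "almost every" refers to the starting point, and one parameter must avoid a countable set. With inexact solves and square-summable tolerances, it refers to a small random perturbation of the Newton equation, and every nonsingular starting point is allowed. In particular, for every proper holomorphic map of $\mathbf C^m$, almost every run converges to a solution. A polynomial example shows that Newton's method with the usual step halving does not have this property.

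**Key words.** inexact Newton methods, damped Newton methods, global convergence, singular Jacobians, almost sure convergence

**AMS subject classification.** 65H10

## 1. Introduction

Let $F:\mathbf R^n\to\mathbf R^n$, and suppose that a solution of
$$F(x)=0 \tag{1.1}$$
is sought from a starting point that may be far from any solution. Eisenstat and Walker [8] study the following scheme, which adds a descent test to the inexact Newton method of Dembo, Eisenstat, and Steihaug [7].

**Algorithm GIN** (global inexact Newton method [8]). Given $x_0$ and $t\in(0,1)$, put $x_{k+1}=x_k+s_k$ for $k=0,1,\dots$, where $s_k$ and $\eta_k\in[0,1)$ satisfy
$$\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_k)\|, \tag{1.2}$$
$$\|F(x_k+s_k)\|\le[1-t(1-\eta_k)]\,\|F(x_k)\|. \tag{1.3}$$

Their main theorem [8, Theorem 3.4] assumes that $F$ is $C^1$, that $\sum(1-\eta_k)=\infty$, and that $F'$ is invertible at a limit point $x_*$. It concludes that $F(x_*)=0$ and $x_k\to x_*$. For their backtracking method, the assumption on the series can be dropped [8, Theorem 6.1]. Without invertibility, line search methods can stall at a point that is not even stationary for $\|F\|$; see Powell [16] and Byrd, Marazzi, and Nocedal [6].

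Our purpose is to recover the two conclusions at singular limit points. We consider an instance of Algorithm GIN with damping factor
$$\frac1{1+K\,\|F(x)\|\,|F'(x)^{-1}|^4},$$
where $|\cdot|$ is the Frobenius norm and $K$ is adjusted by backtracking. For $C^3$ maps, the Eisenstat–Walker conclusion holds for every run, with no assumption on the series. In addition, the following hold for almost every bounded run, in the sense defined in §2.

- In the conclusion $F(x_*)=0$, the hypothesis $\operatorname{rank}F'(x_*)=n$ can be weakened to $\operatorname{rank}F'(x_*)\ne n-1$. No rank hypothesis is needed if the singular set has $(n-1)$-dimensional measure zero.
- In the conclusion $x_k\to x_*$, no hypothesis on $F'(x_*)$ is needed if $F$ is analytic near $x_*$. If $F(x_*)\neq0$, analyticity is not needed either.

The method is defined in §2. In §3 we show that its steps do not contract a certain measure near the singular set, and in §4 we deduce the convergence theorems. Section 5 gives applications. The examples in §6 show that rank $n-1$ must be excluded, that analyticity at singular solutions cannot be replaced by $C^\infty$ smoothness, and that the damping cannot be replaced by ordinary step halving. A summary is given in §7.

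The work closest in spirit concerns the Newton flow $\dot x=-F'(x)^{-1}F(x)$. Smale [18] uses Sard's theorem to show that almost all of its trajectories avoid the points where $F/\|F\|$ is not a submersion. Hirsch and Smale [13] derive discrete algorithms that follow such trajectories, and homotopy methods for polynomial systems also track a selected curve; see Armentano and Shub [3]. Thus it is not new that *some* algorithm solves proper complex systems. Our method tracks no curve. Its discretization errors are never corrected, and the task is to show that they cannot steer a set of runs of positive measure into a thin singular set.

Shub and Smale [17] construct purely iterative algorithms that converge for almost all complex polynomial systems and starting points. Truong [19] gives regularized Newton methods that avoid saddle points of $\|F\|^2$ at which the Hessian has a negative eigenvalue. We need neither genericity of $F$ nor a condition on the Hessian. Local results at singular solutions rest on higher-order regularity [10, 12], semiregularity [21], or error bounds [15]. The theory of analytic descent methods of Absil, Mahony, and Andrews [1] uses an angle condition that Newton directions can violate near the singular set.

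Several of our tools are borrowed. Damping factors $1/(1+K_k\|F(x_k)\|)$ are due to Bank and Rose [4]. Avoidance of thin sets by measure-preserving flows goes back to Aizenman [2]. We use integrable weights as in Fuglede's theory of exceptional curve families [11], and we treat solver errors by an adaptation of Kakutani's argument [14].

**Preliminaries.** *From now on, $n\ge2$ and $F$ is of class $C^3$.* The norm $\|\cdot\|$ is Euclidean, $N_\delta(x)$ is an open ball, $\mathcal H^d$ is Hausdorff measure, and $\operatorname{adj}$ denotes the adjugate. We put
$$f=\|F\|,\qquad \Sigma=\{x:\det F'(x)=0\},\qquad X=\{x\notin\Sigma:F(x)\ne0\},$$
and $\gamma(x)=|F'(x)^{-1}|$ for $x\notin\Sigma$. If $L$ bounds $\|F'\|$ and $\|F''\|$ on a ball, then for $x\notin\Sigma$ and $p\in\Sigma$ in that ball,
$$1/\gamma(x)\le L,\qquad 1/\gamma(x)\le L\|x-p\|. \tag{1.4}$$
Both follow because $1/\gamma(x)$ is at most the least singular value of $F'(x)$.

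Two known results are needed for the analytic case.

**Lemma 1.1** (coarea formula [9, §3.2.22]). *Let $H$ be a $C^1$ map from an open set $V\subseteq\mathbf R^n$ into $\mathbf R^{n-1}$ or $S^{n-1}$. Let $\operatorname{Jac}H$ be the product of the $n-1$ largest singular values of $H'$. For every Borel function $\beta\ge0$,*
$$\int_V\beta(H(x))\operatorname{Jac}H(x)\,dx=\int\beta(y)\,\mathcal H^1(H^{-1}(y))\,d\mathcal H^{n-1}(y).$$

**Lemma 1.2** (see [5, Theorem 3.14] and [20, Chap. 5]). *Let $Z\subset\mathbf R^n\times\mathbf R^m$ be bounded and subanalytic. Those fibers $\{x:(x,y)\in Z\}$ that have dimension at most one have uniformly bounded $\mathcal H^1$ measure.*

The second lemma combines Gabrielov's uniform bound on numbers of components with the Cauchy–Crofton formula.

## 2. A damped inexact Newton method

Fix $\alpha\in[0,\frac14]$, and define
$$\tau_K(x)=\frac1{1+Kf(x)\gamma(x)^4},\qquad a(r)=\frac{\alpha r^2}{1+r}.$$
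Let $\psi$ be the probability density on $\mathbf R^n$ proportional to $\max\{0,1-\|\xi\|^2\}^2$. It is supported in the unit ball, and $\sqrt\psi$ is Lipschitz.

**Algorithm DIN** (damped inexact Newton method).

Let $x_0\notin\Sigma$, $K_0>0$, $t\in(0,1)$, and numbers $\epsilon_k\in[0,1]$ with $\sum\epsilon_k^2<\infty$ be given. For $k=0,1,\dots$ do:

1. Draw $\xi_k$ with density $\psi$. Set $a_k=a(f(x_k))$ and $\bar\eta_k=2\alpha f(x_k)/(1+f(x_k))$.
2. Find **some** $\bar s_k$ with
$$\|F(x_k)+F'(x_k)\bar s_k-a_k\xi_k\|\le\epsilon_ka_k. \tag{2.1}$$
3. Let $K_{k+1}$ be the first $K$ among $K_k,2K_k,4K_k,\dots$ for which
$$\tau_k=\tau_K(x_k),\qquad s_k=\tau_k\bar s_k,\qquad \eta_k=1-\tau_k(1-\bar\eta_k)$$
satisfy (1.3) and $x_k+s_k\notin\Sigma$.
4. Set $x_{k+1}=x_k+s_k$.

The phrase *almost every run* has the following meaning.

- *Exact case, $\alpha=0$.* Here $\bar s_k$ is the Newton step and the method is deterministic. The phrase means: for every $K_0$ outside a countable set depending only on $F$, and for Lebesgue almost every $x_0\notin\Sigma$.
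- *Inexact case, $\alpha>0$.* The phrase means: with probability one, for every $x_0\notin\Sigma$, every $K_0$, and every rule for choosing $\bar s_k$. We require only a filtration $\{\mathcal F_k\}$ such that $\xi_k$ is independent of $\mathcal F_k$ and $\xi_k,\bar s_k$ are $\mathcal F_{k+1}$-measurable. The error in (2.1) may therefore be chosen adversarially after $\xi_k$ is known.

"Almost every bounded run has a property" means that almost every run is unbounded or has the property. Other qualifiers are read in the same way.

We first record what holds for all runs.

**Lemma 2.1.** *Algorithm DIN does not break down and is an instance of Algorithm GIN. Its steps satisfy*
$$\|s_k\|\le2\tau_kf(x_k)\gamma(x_k)\le\min\Big\{\frac2{K_0\gamma(x_k)^3},\ \frac{4\gamma(x_k)}t\,[f(x_k)-f(x_{k+1})]\Big\}. \tag{2.2}$$
*On a bounded run, $K_k$ is eventually constant.*

*Proof.* Suppose $\|x_k\|\le R$, and let $L$ bound $\|F'\|$ and $\|F''\|$ on $N_{R+1}(0)$. Write $f,\gamma$ for the values at $x_k$. By (2.1), $\|F(x_k)+F'(x_k)\bar s_k\|\le\bar\eta_kf$, and $\bar\eta_k\le\frac12$. Hence, for any trial value $K$, convexity gives (1.2), and
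$$1-\eta_k\ge\tau_k/2,\qquad \|s_k\|\le2\tau_kf\gamma\le2/(K\gamma^3).$$

Let $K\ge4L^3/(1-t)$. By (1.4), $\|s_k\|\le\frac12$ and $L\gamma\|s_k\|\le\frac12$, so $x_k+s_k\notin\Sigma$. The linearization error is at most
$$\tfrac12L\|s_k\|^2\le(2L^3/K)\tau_kf\le(1-t)(1-\eta_k)f,$$
so (1.3) holds. Thus step 3 terminates, and $K_k$ stays bounded on a bounded run. The last bound in (2.2) follows from (1.3). □

**Lemma 2.2.** *If a run has a limit point $x_*\notin\Sigma$, then $F(x_*)=0$ and $x_k\to x_*$ q-quadratically. If a run is bounded and all its limit points lie in $\Sigma$, then*
$$\gamma(x_k)\to\infty\quad\text{and}\quad\inf_kf(x_k)\gamma(x_k)^2>0. \tag{2.3}$$

*Proof.* Let $f_\infty=\lim f(x_k)$. With $R,L$ as above, suppose that $\|x_j\|\le R$ and
$$[f(x_j)-f_\infty]\,\gamma(x_j)^2\le t/(16L). \tag{2.4}$$
On the closed ball of radius $r=1/(2L\gamma(x_j))$ about $x_j$, the Jacobian is invertible and $\gamma\le2\gamma(x_j)$. By (2.2) and (2.4), the steps with $k\ge j$ that start in this ball have total length at most $r$. By induction the run stays in the ball, and it converges to a point outside $\Sigma$.

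If $x_*\notin\Sigma$ is a limit point, then (2.4) holds for some $j$, so $x_k\to x_*$. By Lemma 2.1, $\tau_k$ is bounded away from zero, so (1.3) gives $F(x_*)=0$. Then $\eta_k=O(f(x_k))$ and $f(x_{k+1})=O(f(x_k)^2)$. Since $f(x)$ is comparable to $\|x-x_*\|$ near $x_*$, the convergence is q-quadratic.

For the second assertion, take $R$ to bound the run. Then (2.4) fails for every $j$, and $\gamma(x_k)\to\infty$ by (1.4). □

We call a run *singular* if it is bounded and all its limit points lie in $\Sigma$.

## 3. Volume estimates

Fix positive numbers $R,K,c$, write $\tau=\tau_K$, and let
$$\Omega=\{x\in X:\ \|x\|<R,\ \ \gamma(x)>\Gamma,\ \ f(x)\gamma(x)^2>c\}.$$
The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on $F,R,K,c$. The number $\Gamma\ge1$ is taken sufficiently large in terms of the same data. For $x\in X$ and $\|\xi\|\le1$, put
$$v_\xi(y)=-y+a(\|y\|)\xi,\qquad u_\xi(x)=\tau(x)F'(x)^{-1}v_\xi(F(x)),\qquad T_\xi(x)=x+u_\xi(x).$$
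Thus $T_\xi$ is one iteration with $K$ fixed and no error in (2.1).

For $x\in\Omega$, let $B_x$ be the closed ball of radius $\gamma(x)^{-5/2}$ about $x$. In the next two lemmas $J=F'(x)$, the quantities $f,\gamma,\tau$ in upper bounds are evaluated at $x$, and $\rho=\tau f\gamma^2$. The definitions give
$$1/f\lesssim\gamma^2,\qquad \tau\lesssim\rho\lesssim\gamma^{-2},\qquad \rho^2\lesssim\tau f. \tag{3.1}$$
The last inequality is the reason for the fourth power in $\tau_K$.

**Lemma 3.1.** *Let $x\in\Omega$ and $\|\xi\|\le1$.*

(a) *$B_x\subset X$. On $B_x$, each of the functions $f$, $\gamma$, $\tau$, $a\circ f$, $\|F'(\cdot)h\|$, and $\|F'(\cdot)^{-1}h\|$, where $h\in\mathbf R^n$, lies between half and twice its value at $x$.*

(b) *$\|u_\xi(x)\|\lesssim\rho/\gamma\lesssim\gamma^{-3}$, and $\|Ju_\xi'(z)J^{-1}\|\lesssim\rho$ for $z\in B_x$. In particular, $T_\xi(x)\in B_x$ and*
$$\|J(u_\xi(z)-u_\xi(x))\|\le\tfrac12\|J(z-x)\|,\qquad z\in B_x. \tag{3.2}$$

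(c) *$T_\xi$ is injective on $\Omega$, and $f(T_\xi(x))\le(1-\tau/2)f$.*

*Proof.* For $z\in B_x$, both $J^{-1}F'(z)$ and $F'(z)J^{-1}$ are $I+O(\gamma^{-3/2})$. Also $|f(z)-f(x)|\lesssim\gamma^{-5/2}\lesssim f\gamma^{-1/2}$. This gives (a) for large $\Gamma$.

By (a), $\|u_\xi(z)\|\lesssim\tau f\gamma=\rho/\gamma$ on $B_x$. Differentiating $F'u_\xi=\tau\,v_\xi(F)$ at $z$ in a direction $h$ gives
$$F'u_\xi'h=(\tau'h)\,v_\xi(F)+\tau\,v_\xi'(F)F'h-F''[h,u_\xi].$$
We have $\|h\|\le\gamma\|Jh\|$ and $\|v_\xi'\|\le2$. Moreover,
$$|(\log f)'h|\lesssim\|Jh\|/f\lesssim\gamma^2\|Jh\|,\qquad |(\log\gamma)'h|\lesssim\gamma\|h\|\le\gamma^2\|Jh\|,$$
so $|\tau'h|\lesssim\tau\gamma^2\|Jh\|$. Each of the three terms is therefore $O(\rho\|Jh\|)$, which proves (b).

Suppose $T_\xi(x)=T_\xi(z)$ with $x,z\in\Omega$, labeled so that $\gamma(x)\le\gamma(z)$. Then $\|z-x\|\lesssim\gamma(x)^{-3}$, so $z\in B_x$, and (3.2) forces $z=x$. Finally, $a(f)\le f/4$ and $\|u_\xi(x)\|^2\lesssim\rho\tau f$, so
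$$f(T_\xi(x))\le\big(1-\tfrac34\tau+O(\rho\tau)\big)f\le(1-\tau/2)f.\qquad\square$$

Define on $X$ the density
$$w=\frac{|\det F'|}{\tau f^n}.$$
It is invariant under the flow of $u_0$. The next lemma shows that a bounded correction makes up for both the discretization and the perturbation.

**Lemma 3.2.** *There is $C\ge0$ such that $W=e^{-Cf}w$ satisfies*
$$W(T_\xi(x))\det T_\xi'(x)\ge W(x),\qquad x\in\Omega,\ \ \|\xi\|\le1.$$

*Proof.* Drop the subscript $\xi$. By Lemma 3.1(b), $u'(x)$ is similar to a matrix of norm $O(\rho)$. Hence $\det T'(x)>0$ and
$$\log\det T'(x)=\operatorname{div}u(x)+O(\rho^2). \tag{3.3}$$

Put $h=u(x)$, so that $\gamma\|h\|\lesssim\rho$ and $\|Jh\|\lesssim\tau f$. Let dots denote derivatives along the segment $x+\theta h$, $0\le\theta\le1$, which lies in $B_x$. The matrix $A=F'(x+\theta h)$ satisfies $\|\dot A\|\lesssim\|h\|$ and $\|\ddot A\|\lesssim\|h\|^2$. The derivative of $A^{-1}$ is $-A^{-1}\dot AA^{-1}$. It follows that $\log|\det F'|$ and $\log\gamma$ have first derivatives $O(\rho)$ and second derivatives $O(\rho^2)$ along the segment.

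The first derivative of $\log f$ is $O(\tau)$, and its second derivative is $O(\tau^2+\|h\|^2/f)$. By (3.1), these are also $O(\rho)$ and $O(\rho^2)$. Finally,
$$-\log\tau=\log\big(1+Ke^{\log f+4\log\gamma}\big),$$
and the first two derivatives of $y\mapsto\log(1+Ke^y)$ lie in $[0,1]$. So the second derivative of $\log w$ along the segment is $O(\rho^2)$. With (3.3), Taylor's formula gives
$$\log\frac{w(T(x))\det T'(x)}{w(x)}=\frac{\operatorname{div}(wu)(x)}{w(x)}+O(\rho^2). \tag{3.4}$$

Let $Y(y)=\|y\|^{-n}v(y)$. Then $wu=|\det F'|\,(F')^{-1}Y(F)$. The columns of $\operatorname{adj}F'$ are divergence free (Piola's identity), so
$$\operatorname{div}(wu)=|\det F'|\,(\operatorname{div}Y)(F).$$
The field $\|y\|^{-n}y$ is divergence free. Hence, with $r=\|y\|$,
$$|\operatorname{div}Y(y)|\le r^{-n}\big(a'(r)+na(r)/r\big)\lesssim r^{1-n}.$$
The first term on the right of (3.4) is thus $O(\tau f)$, and so is the second by (3.1). Lemma 3.1(c) gives $\tau f\le2[f(x)-f(T(x))]$. Therefore (3.4) is at least $-C[f(x)-f(T(x))]$ for some $C$, which is the assertion. □

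For a Borel function $\Phi:\mathbf R^n\to[0,\infty]$, define
$$P\Phi(x)=\int\Phi(T_\xi(x))\,\psi(\xi)\,d\xi\quad(x\in\Omega),\qquad P\Phi(x)=0\quad(x\notin\Omega).$$

**Lemma 3.3.** *If $\Phi$ vanishes outside $\Omega$ and $\int_\Omega\Phi w\,dx<\infty$, then $U=\sum_{k\ge0}P^k\Phi$ is finite almost everywhere.*

*Proof.* By continuity, $\Omega$ is covered by countably many open balls $D\subset\Omega$ with
$$\sup_D\,(1-\tau/2)f<\inf_Df. \tag{3.5}$$
Fix one, and let $\zeta_1,\zeta_2,\dots$ be independent with density $\psi$. Compose the maps in reverse order:
$$\Theta_0=\mathrm{id},\qquad \Theta_k=T_{\zeta_1}\circ\dots\circ T_{\zeta_k}.$$
Let $D_k$ be the open set of $x\in D$ for which all the successive images that make up $\Theta_k(x)$ lie in $\Omega$. Reversal does not change the law of $(\zeta_1,\dots,\zeta_k)$, so
$$P^k\Phi(x)=\mathbb E\,[1_{D_k}(x)\,\Phi(\Theta_k(x))],\qquad x\in D.$$

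The sets $\Theta_k(D_k)$ are pairwise disjoint. Indeed, suppose $\Theta_k(x)=\Theta_l(x')$ with $k<l$, $x\in D_k$, and $x'\in D_l$. Injectivity gives $x=T_{\zeta_{k+1}}\circ\dots\circ T_{\zeta_l}(x')$. Then Lemma 3.1(c) and (3.5) give $f(x)<\inf_Df$, which is impossible.

Each $\Theta_k$ is injective on $D_k$. Lemma 3.2 and a change of variables yield
$$\sum_k\int_{D_k}(\Phi\circ\Theta_k)\,W\,dx\le\sum_k\int_{\Theta_k(D_k)}\Phi W\,dx\le\int_\Omega\Phi w\,dx.$$
Taking expectations gives $\int_DUW\,dx<\infty$. Since $W>0$, the lemma follows. □

## 4. Convergence theorems

Define on $X$
$$q=\frac{\|(\operatorname{adj}F')F\|+a(f)\,|\operatorname{adj}F'|}{f^n}.$$
This function stays bounded near every point that is not a solution, even a point of $\Sigma$. All our conclusions about singular runs come from the next theorem, by different choices of the weight $\varphi$.

**Theorem 4.1.** *Let $\varphi:\mathbf R^n\to[0,\infty]$ be a Borel function with $\int_X\varphi q\,dx<\infty$. For almost every singular run, there are an index $m$ and points $z_k$, $k\ge m$, such that*
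$$\|z_k-x_k\|=O(\gamma(x_k)^{-3})\quad\text{and}\quad\sum_{k\ge m}\varphi(z_k)\|s_k\|<\infty.$$
*If $\alpha=0$, one can take $z_k=x_k$.*

*Proof.* Let $R$ and $1/c$ be positive integers, let $K\in\{2^jK_0:j\ge0\}$, and let $\Gamma,\Omega$ be as in §3. Denote by $A_k$ the event
$$K_k=K,\qquad\|x_k\|\le R-1,\qquad\gamma(x_k)>2\Gamma,\qquad f(x_k)\gamma(x_k)^2>8c.$$
On $A_k$ we have $B_{x_k}\subset\Omega$, by Lemma 3.1(a). By Lemmas 2.1 and 2.2, each singular run satisfies $A_k$ for all large $k$, for one of the countably many triples $(R,K,c)$. It suffices to fix the triple and consider those runs.

Put
$$\ell=\tau\big(\|(F')^{-1}F\|+a(f)\gamma\big),$$
and let $\Phi=\varphi\ell$ on $\Omega$ and $\Phi=0$ elsewhere. Since $\ell w=q$, Lemma 3.3 shows that $\{U=\infty\}$ is a null set. By (2.1),
$$\|s_k\|\le2\ell(x_k)\quad\text{whenever }K_{k+1}=K. \tag{4.1}$$

*The exact case.* If $A_k$ holds for all $k\ge m$, then $\sum_{k\ge m}\Phi(x_k)=U(x_m)$. The point $x_m$ is the image of $x_0$ under one of countably many compositions of the maps
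$$T^{(\kappa)}(x)=x-\tau_\kappa(x)F'(x)^{-1}F(x),\qquad x\in X,$$
with $\kappa\in\{2^jK_0\}$. So it suffices to show that, for all but countably many $\kappa>0$, preimages of null sets under $T^{(\kappa)}$ are null.

Fix $x\in X$ and write $\chi=f(x)\gamma(x)^4$. The matrix $(1+\kappa\chi)^2(T^{(\kappa)})'(x)$ is a quadratic polynomial in $\kappa$ with leading coefficient $\chi^2I$. It is singular for at most $2n$ values of $\kappa$. Thus each point lies in the critical sets of at most $2n$ of the maps $T^{(\kappa)}$, and only countably many of these sets can have positive measure. Off its critical set, $T^{(\kappa)}$ is a local diffeomorphism. This settles the exact case.

*The inexact case.* Whenever $x_k\in X$, put $z_{k+1}=T_{\xi_k}(x_k)$. We compare $\{z_k\}$ with the Markov chain defined by $P$. Fix $m$, and let $G_k=A_m\cap\dots\cap A_k\in\mathcal F_k$. Write
$$T_\xi(x)=T_0(x)+M(x)\xi,\qquad M=\tau\,a(f)\,(F')^{-1}.$$

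Suppose that $k>m$ and $G_k$ holds. By (2.1),
$$\|M(x_{k-1})^{-1}(x_k-z_k)\|\le\epsilon_{k-1}.$$
Both $x_k$ and $z_k$ are within $O(\gamma(x_{k-1})^{-3})$ of $x_{k-1}$. For large $\Gamma$, Lemma 3.1(a) therefore gives $z_k\in\Omega$, $x_k\in B_{z_k}$, and
$$\|z_k-x_k\|\lesssim\gamma(x_k)^{-3},\qquad\|M(z_k)^{-1}(x_k-z_k)\|\lesssim\epsilon_{k-1}. \tag{4.2}$$
Consequently $\|F(x_k)-F(z_k)\|\lesssim a(f(z_k))$, and another use of Lemma 3.1(a) gives
$$\ell(x_k)\lesssim\ell(z_k). \tag{4.3}$$

Define an invertible, $\mathcal F_k$-measurable affine map $\Lambda$ by
$$T_\xi(x_k)=T_0(z_k)+M(z_k)\Lambda(\xi).$$
By (3.2) and (4.2), $\|\Lambda(\xi)-\xi\|\lesssim\epsilon_{k-1}$ on the unit ball, and so $\|\Lambda'-I\|\lesssim\epsilon_{k-1}$. The function $\tilde\psi=|\det\Lambda'|\,\psi\circ\Lambda$ is a probability density, and
$$\int\Big(\sqrt{\tilde\psi}-\sqrt\psi\Big)^2\lesssim\epsilon_{k-1}^2. \tag{4.4}$$
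Indeed, for small $\epsilon_{k-1}$, both densities are supported in $N_2(0)$, and their square roots differ by $O(\epsilon_{k-1})$ because $\sqrt\psi$ is Lipschitz. Otherwise (4.4) holds because the integral is at most 2.

Set $Y_k=\tilde\psi(\xi_k)/\psi(\xi_k)$ on $G_k$, and $Y_k=1$ off $G_k$. For every Borel function $H\ge0$, the substitution $\zeta=\Lambda(\xi)$ gives
$$\mathbb E[Y_kH(z_{k+1})\mid\mathcal F_k]\le PH(z_k)\quad\text{on }G_k. \tag{4.5}$$
Taking $H=1$, and then using (4.4), we obtain
$$\mathbb E[Y_k\mid\mathcal F_k]\le1,\qquad\mathbb E[\sqrt{Y_k}\mid\mathcal F_k]\ge1-C\epsilon_{k-1}^2,$$
where $C$ is independent of $k$ and $m$.

For $j>m$, let
$$Z_j=\prod_{k=m+1}^{j-1}Y_k,\qquad S_j=\sum_{k=m+1}^j1_{G_k}\Phi(z_k),\qquad\delta_m=C\sum_{k\ge m}\epsilon_k^2.$$
Then $Z_j$ is a supermartingale starting at 1, and $\mathbb E\sqrt{Z_j}\ge1-\delta_m$. In the $k$th term of $Z_jS_j$, the supermartingale property lets us replace $Z_j$ by $Z_k$. Repeated use of (4.5) then gives
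$$\mathbb E[Z_jS_j\mid\mathcal F_{m+1}]\le V:=1_{G_{m+1}}U(z_{m+1}).$$
On $G_m$, the point $z_{m+1}$ has a density conditionally on $\mathcal F_m$. Hence $V<\infty$ almost surely.

For $b>0$, split $\mathbb E\sqrt{Z_j}$ according to whether $S_j>b$. Apply the Cauchy–Schwarz inequality to each part, conditionally on $\mathcal F_{m+1}$ for the first. This gives
$$1-\delta_m\le\mathbb E\big[\min\{1,V/b\}^{1/2}\big]+\mathbb P(S_j\le b)^{1/2}.$$
Letting $j\to\infty$ and then $b\to\infty$, we get $\mathbb P(S_\infty=\infty)\le2\delta_m$.

Now consider the event that $A_k$ holds for all $k\ge m$ and every tail of $\sum\Phi(z_k)$ is infinite. Its probability is at most $2\delta_m$. These events increase with $m$, while $\delta_m\to0$, so they all have probability zero. Together with (4.1)–(4.3), this completes the proof. □

**Lemma 4.2.** *If $F(x_*)\ne0$, or if $F$ is real analytic near $x_*$, then $\int_{X\cap D}q\,dx<\infty$ for some open ball $D$ about $x_*$.*

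*Proof.* In the first case $q$ is bounded near $x_*$. In the second, choose $D$ so that $F$ is analytic near its closure. On $X\cap D$, let $H_0=F/f$, and for $1\le i\le n$ let $H_i$ be $F$ with its $i$th component deleted. These maps are submersions into $S^{n-1}$ and $\mathbf R^{n-1}$, with bounded semianalytic graphs. By Lemma 1.2, their fibers have uniformly bounded length.

The Cauchy–Binet formula gives $\operatorname{Jac}H_i=\|(\operatorname{adj}F')e_i\|$. After a rotation of the target, it also gives $\operatorname{Jac}H_0=\|(\operatorname{adj}F')F\|/f^n$. Since $a(f)\le f^2$ and $f\ge\|H_i\|$,
$$q\le\operatorname{Jac}H_0+\sum_{i=1}^n\|H_i\|^{2-n}\operatorname{Jac}H_i.$$
The function $\|y\|^{2-n}$ is locally integrable on $\mathbf R^{n-1}$, so Lemma 1.1 finishes the proof. □

We can now prove the main result.

**Theorem 4.3** (global convergence of Algorithm DIN). *Let $F:\mathbf R^n\to\mathbf R^n$ be $C^3$, $n\ge2$, and fix any set $E\subset\mathbf R^n$ with $\mathcal H^{n-1}(E)=0$. On every run of Algorithm DIN, a limit point at which $F'$ is invertible is a solution, and the run converges to it q-quadratically. On almost every bounded run, each limit point $x_*$ also has the following properties.*

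(i) *If $F(x_*)\ne0$, or if $F$ is real analytic near $x_*$, then $\sum\|s_k\|<\infty$ and $x_k\to x_*$.*

(ii) *If $\operatorname{rank}F'(x_*)\ne n-1$, then $F(x_*)=0$.*

(iii) *If $\alpha=0$ and $F(x_*)\in\operatorname{range}F'(x_*)$, then $F(x_*)=0$.*

(iv) *If $x_*\in E$, then $F(x_*)=0$.*

*Proof.* By Lemma 2.2, only singular runs need to be considered. We apply Theorem 4.1 to weights attached to open balls $D$ with rational center and radius. There are countably many such weights, so almost every singular run satisfies the conclusion for all of them. Fix such a run and a limit point $x_*\in\Sigma$. For each weight, $z_k-x_k\to0$ by (2.3).

(i) By Lemma 4.2, the weight $\varphi=1_D$ is admissible for some $D\ni x_*$. Choose $\delta$ with $N_{2\delta}(x_*)\subset D$. Then the sum of $\|s_k\|$ over all $k$ with $x_k\in N_\delta(x_*)$ is finite. Each passage from $N_{\delta/2}(x_*)$ to the complement of $N_\delta(x_*)$ contributes at least $\delta/2$ to this sum. Since $x_*$ is a limit point, the run eventually stays in $N_\delta(x_*)$. Hence it has finite length and converges to $x_*$.

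For the remaining parts, suppose that $F(x_*)\ne0$. Then $x_k\to x_*$ by (i). Choose $D\ni x_*$ whose closure contains no zero of $F$.

(ii) The function $g=|\operatorname{adj}F'|$ is Lipschitz on $D$ and positive on $X$. The ratio $q/g$ is bounded on $X\cap D$, so the weight equal to $1/g$ on $D$ and zero elsewhere is admissible. Since $F'(x_k)^{-1}F'(z_k)\to I$, we have $g(z_k)/g(x_k)\to1$. Thus $\sum\|s_k\|/g(x_k)<\infty$. For large $k$,
$$g(x_{k+1})\ge g(x_k)\Big(1-C\frac{\|s_k\|}{g(x_k)}\Big),$$
where $C$ is a Lipschitz constant. It follows that $g(x_*)>0$. A singular matrix with nonzero adjugate has rank $n-1$, which proves (ii).

(iii) If $\alpha=0$, the same argument applies to $g=\|(\operatorname{adj}F')F\|$, since $q/g=f^{-n}$ and $z_k=x_k$. It gives $(\operatorname{adj}F'(x_*))F(x_*)\ne0$. The adjugate of a singular matrix annihilates its range, so $F(x_*)\notin\operatorname{range}F'(x_*)$.

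(iv) Let $E_D=E\cap\Sigma\cap D$, and suppose $x_*\in E_D$. Since $\mathcal H^{n-1}(E_D)=0$, there is a sequence of balls $N_{r_i}(p_i)$, chosen independently of the run, such that $p_i\in E_D$, $\sum r_i^{n-1}<\infty$, and each point of $E_D$ lies in infinitely many of them. The weight
$$\varphi=1_D\sum_ir_i^{-1}1_{N_{6r_i}(p_i)}$$
is integrable. It is admissible because $q$ is bounded on $X\cap D$.

By (1.4), (2.2), and (2.3), we can increase $m$ so that, for all $k\ge m$ and all $i$,
$$z_k\in D,\qquad\max\{\|s_k\|,\|z_k-x_k\|\}\le\tfrac12\|x_k-p_i\|.$$
Since $x_m\ne x_*$ and $r_i\to0$, infinitely many $i$ satisfy both $\|x_*-p_i\|<r_i$ and $\|x_m-p_i\|\ge4r_i$. For such an $i$, let $j\ge m$ be the last index with $\|x_j-p_i\|\ge4r_i$. Then $\|x_{j+1}-p_i\|\ge2r_i$, so $\sum_{k>j}\|s_k\|\ge r_i$. Also $z_k\in N_{6r_i}(p_i)$ for all $k>j$. Each such $i$ therefore contributes at least 1 to $\sum_{k\ge m}\varphi(z_k)\|s_k\|$. This contradicts Theorem 4.1. □

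## 5. Applications

Since $f(x_k)$ is nonincreasing, every run is bounded if $F$ is *proper*, that is, if $f(x)\to\infty$ as $\|x\|\to\infty$.

**Application 1. Analytic systems.** We identify $\mathbf C^m$ with $\mathbf R^{2m}$.

**Corollary 5.1.** *If $F$ is proper and real analytic, then almost every run of Algorithm DIN converges and has finite length. If, in addition, $F:\mathbf C^m\to\mathbf C^m$ is holomorphic or $\mathcal H^{n-1}(\Sigma)=0$, then almost every run converges to a solution.*

*Proof.* The first assertion is Theorem 4.3(i). A complex-linear map has even real rank, so (ii) applies at every point in the holomorphic case. In the other case, apply (iv) with $E=\Sigma$. □

No condition is placed on the multiplicities of the solutions, and in the real case they need not be isolated.

**Application 2. Smooth systems with regular solutions.** Here convergence of the whole sequence requires neither analyticity nor a Łojasiewicz inequality.

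**Corollary 5.2.** *If $F$ is $C^3$ and $F'$ is invertible at every solution, then almost every bounded run converges and has finite length.*

*Proof.* Each limit point either lies outside $\Sigma$ or is not a solution. Theorem 4.3 covers both cases. □

By Sard's theorem, the hypothesis holds for $F-b$ for every $C^3$ map $F$ and almost every $b\in\mathbf R^n$.

## 6. Examples

**Example 1. Rank $n-1$ must be excluded.** The map $F(x)=(1+x_1^2,x_2,\dots,x_n)$ is proper and has no zeros. By Lemma 2.2, every limit point of every run lies on $x_1=0$, where $F'$ has rank $n-1$.

**Example 2. Smoothness does not suffice at singular solutions.** On $\mathbf R^2=\mathbf C$, let $F(z)=0$ for $|z|\le1$, and
$$F(re^{i\theta})=e^{-u+i(\theta+u)},\qquad u=1/(r-1),\quad r>1.$$
This map is $C^\infty$, and $\Sigma$ is the closed unit disk. Since $f$ increases with $r$ for $r>1$, every run is bounded. By Lemma 2.2, every run is singular. Thus $u_k\to\infty$, and (2.2) and (2.3) give $s_k\to0$, $\tau_k\to0$, and $\|s_k\|^2=o(\tau_kf(x_k))$. Also $a_k=o(f(x_k))$, so
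$$F(x_{k+1})/F(x_k)=1-\tau_k+o(\tau_k).$$
Choose the arguments $\theta_k$ so that $\theta_{k+1}-\theta_k\to0$. Taking logarithms gives
$$u_{k+1}-u_k=\tau_k+o(\tau_k),\qquad\theta_{k+1}-\theta_k=-\tau_k+o(\tau_k).$$
Hence $\theta_k\to-\infty$ with increments tending to zero. Every point of the unit circle is a limit point of every run.

**Example 3. Ordinary backtracking does not suffice.** Algorithm ENB of [8], with step halving, replaces $x$ by $x+\sigma\nu(x)$. Here $\nu=-(F')^{-1}F$, and $\sigma$ is the first of $1,\frac12,\frac14,\dots$ for which
$$f(x+\sigma\nu(x))\le(1-t\sigma)f(x). \tag{6.1}$$
Define $F=(1+g,h):\mathbf C^2\to\mathbf C^2$ by
$$g=z_1^2+z_1z_2+z_2^2,\qquad h=z_1^4+8z_1^3z_2+31z_1^2z_2^2+8z_1z_2^3+z_2^4.$$
On $g=0$ we have $h=22z_1^2z_2^2$, so $g$ and $h$ vanish together only at the origin. By homogeneity $F$ is proper, and Corollary 5.1 applies. Note that $F(0)=(1,0)$ and $F'(0)=0$.

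**Proposition 6.1.** *For this $F$ and every $t\in(0,\frac12)$, Algorithm ENB with step halving converges to the origin from a nonempty open subset of $\mathbf C^2$.*

*Proof.* Let $e=(1,0)$, and let $S$ interchange the two coordinates. Since $F\circ S=F$, the algorithm commutes with $S$. For $\zeta$ near $e$, put
$$d_0(\zeta)=-\tfrac32F'(\zeta)^{-1}(1,0)^T,\qquad\Psi(\zeta)=2S(\zeta+d_0(\zeta)).$$
The map $d_0$ is homogeneous of degree $-1$, and
$$d_0(1,y)=\frac32\cdot\frac{(-8-62y,\ 4+24y)}{12+100y}+O(|y|^2)=\Big(-1+\frac7{12}y,\ \frac12-\frac76y\Big)+O(|y|^2).$$
Therefore
$$\Psi(e)=e,\qquad\Psi'(e)=\begin{pmatrix}-1&-1/3\\4&7/6\end{pmatrix}.$$
The trace and determinant both equal $1/6$, so both eigenvalues have modulus $1/\sqrt6$. In a suitable norm, $\Psi$ is a contraction near $e$.

Let $\lambda=\lambda_j>0$ satisfy $\frac32\lambda^2=4^{-j}$, and consider $x=\lambda\zeta$ with $\lambda\le\delta$ and $\|\zeta-e\|\le\delta$. We have $F'(\lambda\zeta)=\operatorname{diag}(\lambda,\lambda^3)F'(\zeta)$. So the trial point for $\sigma=b\,4^{-j}$ is
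$$\lambda(\zeta+bd),\qquad d=d_0(\zeta)+O(\lambda^2)=(-1,\tfrac12)+O(\delta).$$
Uniformly for $b\ge1$,
$$g(\zeta+bd)=1-\tfrac32b+\tfrac34b^2+O(\delta b^2),$$
and the right side of (6.1) equals $1+\lambda^2\big(1-\frac32tb+O(\delta b)\big)$.

For $b\ge2$, the inequality $f\ge1+\operatorname{Re}g$ shows that the left side of (6.1) exceeds the right side by at least $\lambda^2b^2\big(\frac34t-O(\delta)\big)$. For small $\delta$, all these trials are rejected. For $b=1$, the left side is $1+\lambda^2\big(\frac14+O(\delta)\big)$. For small $\delta$, this trial is accepted because $t<\frac12$.

The next iterate is thus $\lambda_{j+1}S\zeta'$, where $\zeta'=\Psi(\zeta)+O(\lambda_j^2)$. Let $B$ be a small open ball about $e$ in the contracting norm. For all large $j$, $\zeta\in B$ implies $\zeta'\in B$. Every $x_0\in\lambda_jB$ then gives $x_k\in\lambda_{j+k}S^kB$ for all $k$, so $x_k\to0$. □

## 7. Postview

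Algorithm DIN retains the Eisenstat–Walker conclusion at nonsingular limit points. For $C^3$ maps, almost every bounded run that fails to drive $F$ to zero converges to a point of corank exactly one. For analytic maps, almost every bounded run converges.

The argument rests on one balance. A step distorts the measure $w\,dx$ by a relative amount $O(\tau f+\tau^2f^2\gamma^4)$, while it reduces $f$ by at least $\tau f/2$. Our damping bounds the first quantity by a multiple of the second, so the total distortion is finite.

The results concern one damping rule and do not extend to all methods of [8], as Proposition 6.1 shows. The rule requires $|F'(x_k)^{-1}|$ and takes short steps near $\Sigma$, and we make no claim about its efficiency there. We have not determined the least power of $\gamma$ for which Theorem 4.3 holds, or whether the boundedness assumption can be removed.
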